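# A short proof that piecewise constant birth–death models are identifiable

Claude

*Autonomous unpublished manuscript*

Legried and Terhorst [*Proc. Natl. Acad. Sci. U.S.A.* 119, e2119513119 (2022)] showed that phylogenetic birth–death models with a known sampling fraction and piecewise constant rates on $K$ pieces are identifiable from extant timetrees with more than $8K$ branching events. We prove this in a few lines, using the fact that a continuous function taking finitely many values on an interval is constant. One branching event suffices for every $K$, and the death rate need not be piecewise constant. The original statement specifies the likelihood only up to a factor, and we adopt the normalization that its proof uses. This choice matters: Under two other natural normalizations the statement is false. A second application of our argument finds every exception.

identifiability | birth–death models | phylogenetics | pulled birth rate

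> **Significance**
>
> Piecewise constant birth–death models are a standard tool for studying speciation and extinction. We give an elementary reason why their likelihood determines their rates, and show that the size of the tree plays no part in it. We also describe exactly what is lost by conditioning on that size.

The birth–death (BD) process (1) is widely used to model the ancestry of a sample of living species (2). Since extinct and unsampled lineages are invisible, different parameters can produce the same distribution of trees. Stadler (3) found that this happens for constant rates when the sampling fraction is unknown. Louca and Pennell (4) found that it happens for smooth rates even when the sampling fraction is known.

Legried and Terhorst (5) (hereafter LT) obtained a positive result for piecewise constant rates, by adapting a sign-counting method of Bhaskar and Song (6). They later treated piecewise polynomial rates by a simpler, algebraic argument (7). These two papers are the closest to ours. More recently, Dieselhorst and Stadler (8) restored identifiability for smooth rates by adding information on hidden birth events to the data.

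Here we prove LT's theorem directly. The likelihood determines the product of the birth rate and a survival probability. The first factor is a step function, the second is continuous with a known initial value, and such a factorization is unique. The death rate can then be read off. Separately, we show that when the likelihood is known only up to a factor, the sole remaining ambiguity is a time-dependent form of the birth–death symmetry studied by Stadler and Steel (9).

## 1. Preliminaries

This section fixes notation and recalls the standard formulas for the model.

Time runs backward from the present, $t=0$, to a fixed origin $\tau_o\in(0,\infty)$. A *rate function* is a positive, bounded, right-continuous function on $[0,\tau_o)$ with finitely many discontinuities. Primes denote right derivatives, so the differential identities below hold at every point of $[0,\tau_o)$, including breakpoints.

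A BD model is a triple $\theta=(\lambda,\mu,\rho)$, where the birth rate $\lambda$ and death rate $\mu$ are rate functions and $\rho\in(0,1]$ is the sampling fraction. Put $r=\lambda-\mu$ and $R(t)=\int_0^t r(s)\,\mathrm ds$. A lineage alive at time $t$ has a sampled descendant with probability

$$u(t)=\frac{\rho e^{R(t)}}{F(t)},\qquad\text{where}\quad F(t)=1+\rho\int_0^t\lambda(s)e^{R(s)}\,\mathrm ds \tag{1}$$

(ref. 10; LT write $1-E$ for $u$). Thus $u$ is positive and continuous, $u(0)=\rho$, and

$$u'/u=\lambda-\mu-\lambda u. \tag{2}$$

The *pulled birth rate* (4) is $\lambda_p=\lambda u=F'/F$. Its integral from $0$ to $t$ is $\Lambda_p(t)=\log F(t)$.

An extant timetree with $n+1$ leaves has branching times $0\le\tau_n<\dots<\tau_1<\tau_o$. Its likelihood is

$$L_n^\theta(\tau_1,\dots,\tau_n)=n!\prod_{j=1}^n\lambda_p(\tau_j)e^{-\Lambda_p(\tau_j)}. \tag{3}$$

Two multiples of this function are also in use. With $q=e^{-\Lambda_p(\tau_o)}\in(0,1)$, they are

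$$J_n^\theta=qL_n^\theta\qquad\text{and}\qquad D_n^\theta=(1-q)^{-n}L_n^\theta. \tag{4}$$

Given a nonempty sample, $J_n$ is the joint density of $n$ and the branching times, while $D_n$ is the density of the branching times conditional on $n$ (4, 11).

**Definition 1 (identifiability):** A set $\Theta$ of BD models is *identifiable from* $L_n$ if no two distinct members of $\Theta$ have functions $L_n$ that agree almost everywhere. The same wording applies to $J_n$, $D_n$, and other multiples of $L_n$.

**Definition 2:** The class $\mathcal I_{K,\rho}$ consists of the models $(\lambda,\mu,\rho)$ in which each of $\lambda$ and $\mu$ has the form $\sum_{k=1}^K a_k\mathbf 1_{[t_{k-1},t_k)}$, with $a_k>0$ and $0=t_0<\dots<t_K=\tau_o$. The breakpoints may differ between the two rates and between models.

When comparing models $\theta_1$ and $\theta_2$, we write $u_i$, $r_i$, $\Lambda_p^{(i)}$, and so on for the quantities attached to $\theta_i$.

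## 2. Results

We first recall LT's theorem, then prove a stronger one, and finally examine the other normalizations.

### A. The Result of Legried and Terhorst (5).

In our notation, theorem 4 of ref. 5 reads as follows.

**Theorem (LT).** *For $n>8K$, the class $\mathcal I_{K,\rho}$ is identifiable from $L_n$.*

LT display the likelihood with a proportionality sign, so our choice of $L_n$ needs explanation. The right side of their equation 6 telescopes to Eq. **3**. The proof of their proposition 7 recovers the total mass of that expression, which they call $d_n$, by integrating the likelihood. Their argument therefore concerns $L_n$ with its mass retained. Section 2C covers every other choice of factor.

LT pass from the likelihood to a vector of moments by inverting a combinatorial matrix. They then rescale time, apply a generalized Descartes rule of signs, and bound the number of sign changes piece by piece. None of these steps is used below.

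### B. One Branching Event Suffices.

Our main result is the following.

**Theorem 3.** *Let $n\ge1$, and let $\theta_1,\theta_2$ be BD models with the same sampling fraction $\rho$ whose birth rates take finitely many values. If $L_n^{\theta_1}=L_n^{\theta_2}$ almost everywhere, then $\theta_1=\theta_2$. In particular, $\mathcal I_{K,\rho}$ is identifiable from $L_n$ for all $K\ge1$ and $n\ge1$.*

*Proof:* The product in Eq. **3** is symmetric in its $n$ arguments, so for $0\le t\le\tau_o$,

$$\int_{0\le\tau_n<\dots<\tau_1<t}L_n^\theta\,\mathrm d\tau=\left(\int_0^t\lambda_p(s)e^{-\Lambda_p(s)}\,\mathrm ds\right)^{n}=\left(1-e^{-\Lambda_p(t)}\right)^n. \tag{5}$$

The two models therefore have the same $\Lambda_p$. Differentiating gives $\lambda_1u_1=\lambda_2u_2$, that is,

$$\frac{u_1}{u_2}=\frac{\lambda_2}{\lambda_1}\qquad\text{on }[0,\tau_o). \tag{6}$$

The left side is continuous and the right side takes finitely many values. By the intermediate value theorem the ratio is constant, and at $t=0$ it equals $\rho/\rho=1$. Hence $\lambda_1=\lambda_2$ and $u_1=u_2$, and Eq. **2** gives $\mu_1=\mu_2$. ∎

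This completes the proof of *Theorem (LT)*. Several of its ingredients have precedents. Eq. **5** reflects the independence of node depths in a coalescent point process (11). LT use the continuity of $u$ and the common value of $\rho$ in their proposition 11, where they compare explicit solutions on the first interval on which two models differ. Recovering $\mu$ from $\lambda$ and $\lambda_p$ is also standard (4, 8). The simplification lies in replacing the moment and sign-counting arguments by Eq. **5**, and the comparison of explicit solutions by Eq. **6**.

The theorem also applies when the size of the tree is treated as part of the data.

**Corollary 4.** *Let $\theta_1,\theta_2$ have the same sampling fraction and birth rates that take finitely many values. If $J_n^{\theta_1}=J_n^{\theta_2}$ almost everywhere for two different values of $n\ge1$, then $\theta_1=\theta_2$. In particular, agreement on all trees with $n>8K$ suffices.*

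*Proof:* By Eq. **5**, the total mass of $J_n$ is $q(1-q)^n$. The ratio of two such masses determines $q$, and hence $L_n=J_n/q$. Now apply *Theorem 3*. ∎

**Remark:** One extra step gives the piecewise polynomial theorem of ref. 7 for strictly positive rates. Let $w$ be the ratio in Eq. **6**, whose derivation did not use the form of the rates. Eq. **2** gives $w'/w=r_1-r_2$. On an interval where all four rates are polynomials, the right side is a polynomial. The left side is $\lambda_2'/\lambda_2-\lambda_1'/\lambda_1$, a rational function vanishing at infinity. Both sides are therefore zero, so $w$ takes finitely many values and the proof ends as before.

### C. Other Normalizations Lose at Most a Swap.

Suppose now that $n$ is fixed and $L_n$ is known only up to a positive factor, which may depend on the model.

**Definition 5 (swapped pair):** Models $\theta_1,\theta_2\in\mathcal I_{K,\rho}$ form a *swapped pair* with ratio $c$ if $c>0$, $c\ne1$, and

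$$\lambda_2=c\lambda_1,\qquad\mu_1=(1-\rho)\lambda_1+\rho\lambda_2,\qquad\mu_2=(1-\rho)\lambda_2+\rho\lambda_1. \tag{7}$$

When $\rho=1$, the two models differ by an exchange of birth and death. For constant rates, the resulting symmetry is known, including its extension to $\rho<1$ (9). The next theorem shows that piecewise constant models have no other.

**Theorem 6.** *Let $n\ge1$, and let $\theta_1,\theta_2\in\mathcal I_{K,\rho}$ be distinct. Then $L_n^{\theta_2}$ is almost everywhere a constant multiple of $L_n^{\theta_1}$ if and only if the models form a swapped pair. For a swapped pair with ratio $c$,*

$$L_n^{\theta_2}=c^nL_n^{\theta_1},\qquad D_n^{\theta_2}=D_n^{\theta_1},\qquad J_n^{\theta_2}=c^ne^{R_1(\tau_o)}J_n^{\theta_1}. \tag{8}$$

The proof, given in *Appendix A*, applies the continuity argument of *Theorem 3* twice.

For an example, take any $n$, $K$, and $\rho$, and consider the constant-rate models

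$$\theta_1=\bigl(b,\,(1+\rho)b,\,\rho\bigr),\qquad\theta_2=\bigl(2b,\,(2-\rho)b,\,\rho\bigr).$$

They form a swapped pair with $c=2$ and $R_1(\tau_o)=-\rho b\tau_o$. By Eq. **8**, they have the same $D_n$ for every $b>0$, and the same $J_n$ when $b=n\log 2/(\rho\tau_o)$. So *Theorem (LT)* is false if $L_n$ is replaced by $D_n$, or by $J_n$ for a single $n$, however large $n$ is. A small restriction repairs it.

**Corollary 7.** *Remove from $\mathcal I_{K,\rho}$ the models in which $\mu/\lambda$ is a constant greater than one. For every $n\ge1$ and every choice of factors $A(\theta)>0$, the remaining class is identifiable from $A(\theta)L_n^\theta$. In particular, it is identifiable from $D_n$ and from $J_n$.*

*Proof:* By *Theorem 6*, distinct models with the same $A(\theta)L_n^\theta$ form a swapped pair. Their ratios $\mu_i/\lambda_i$ are then the constants $1-\rho+\rho c$ and $1-\rho+\rho/c$, one of which exceeds one. ∎

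## 3. Discussion

We have shown that piecewise constant BD models are identifiable because the two sides of Eq. **6** cannot vary together. Each hypothesis enters once. The step form of the birth rates makes the ratio constant, which is what fails for the smooth congruent models of Louca and Pennell (4). The common sampling fraction makes the constant equal to one. Without it, the proof yields $\rho_1\lambda_1=\rho_2\lambda_2$ and $r_1=r_2$, which is the ambiguity that Stadler (3) found for constant rates.

The simplest earlier proof of which we are aware is the algebraic one in ref. 7, where both rates are piecewise polynomial. Our comparison with that paper rests on its stated scope and method. The proof of *Theorem 3* uses no polynomial algebra, never differentiates a rate function, and never divides time into pieces. It also allows the death rate to be any rate function. As the *Remark* shows, polynomial algebra is needed only to prove that the ratio in Eq. **6** takes finitely many values, and for step functions this is automatic.

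LT asked whether their bound $n>8K$ is sharp. *Theorem 3* shows that no lower bound beyond $n\ge1$ is needed. This does not mean that rates can be estimated from a single tree with two leaves. Identifiability concerns the entire likelihood function, which even for $n=1$ is a function of a continuous variable. How much data accurate estimation requires is a separate question, and ref. 7 contains negative results on it.

Finally, *Theorem 6* bears on analyses that condition on both the origin and the number of leaves. If $\mu/\lambda$ varies over time, a piecewise constant model is still determined within its class. If $\mu/\lambda$ is constant, a growing clade may be indistinguishable from a declining one.

## Appendix A. Proof of Theorem 6

Set $h_i=u_ie^{-\Lambda_p^{(i)}}=\rho e^{R_i}/F_i^2$, so that the factors in the product of Eq. **3** are $\lambda_i(\tau_j)h_i(\tau_j)$. The function $h_i$ is positive and continuous, with $h_i(0)=\rho$. By Eq. **2**,

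$$h_i'/h_i=r_i-2\lambda_iu_i. \tag{9}$$

Note also that, with $a=\rho(1-c)$, Eq. **7** is equivalent to

$$\lambda_2=c\lambda_1,\qquad r_1=a\lambda_1,\qquad r_2=-a\lambda_1. \tag{10}$$

**Necessity.** Suppose that $L_n^{\theta_2}=c^nL_n^{\theta_1}$ almost everywhere, for some $c>0$. The models are distinct, so *Theorem 3* gives $c\ne1$, and hence $a\neq0$. By Eq. **5**,

$$1-e^{-\Lambda_p^{(2)}}=c\left(1-e^{-\Lambda_p^{(1)}}\right).$$

Differentiating gives $\lambda_2h_2=c\lambda_1h_1$. The function $h_1/h_2=\lambda_2/(c\lambda_1)$ is continuous, takes finitely many values, and equals one at $t=0$. Therefore $h_1=h_2$ and $\lambda_2=c\lambda_1$.

Eq. **9** now yields

$$u_1-cu_2=\frac{r_1-r_2}{2\lambda_1}.$$

Again the left side is continuous and the right side takes finitely many values. Both are therefore equal to their value at $t=0$, which is $a$. Thus $cu_2=u_1-a$ and $r_2=r_1-2a\lambda_1$. Differentiate the first of these identities, and use Eq. **2** together with $\lambda_2u_2=\lambda_1(u_1-a)$:

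$$\begin{aligned}
0=u_1'-cu_2'&=u_1(r_1-\lambda_1u_1)-(u_1-a)(r_1-a\lambda_1-\lambda_1u_1)\\
&=a(r_1-a\lambda_1).
\end{aligned}$$

Since $a\ne0$, we obtain $r_1=a\lambda_1$ and then $r_2=-a\lambda_1$. This is Eq. **10**.

**Sufficiency.** Assume Eq. **10**, and put $z=e^{R_1}$. Then $e^{R_2}=1/z$ and $\rho\lambda_1=r_1/(1-c)$. The integrals in Eq. **1** evaluate to

$$F_1=1+\frac{z-1}{1-c}=\frac{z-c}{1-c},\qquad F_2=1+\frac{c\,(1-1/z)}{1-c}=\frac{F_1}{z}.$$

Consequently $h_2=\rho z^{-1}/F_2^2=\rho z/F_1^2=h_1$. Hence $\lambda_2h_2=c\lambda_1h_1$, and $L_n^{\theta_2}=c^nL_n^{\theta_1}$. Dividing each side by its total mass gives $D_n^{\theta_2}=D_n^{\theta_1}$. Finally, $q_i=1/F_i(\tau_o)$, so $q_2=e^{R_1(\tau_o)}q_1$, which gives the last identity in Eq. **8**. ∎

---

1. D. G. Kendall, On the generalized "birth-and-death" process. *Ann. Math. Stat.* **19**, 1–15 (1948).
2. S. Nee, R. M. May, P. H. Harvey, The reconstructed evolutionary process. *Philos. Trans. R. Soc. Lond. B Biol. Sci.* **344**, 305–311 (1994).
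3. T. Stadler, On incomplete sampling under birth-death models and connections to the sampling-based coalescent. *J. Theor. Biol.* **261**, 58–66 (2009).
4. S. Louca, M. W. Pennell, Extant timetrees are consistent with a myriad of diversification histories. *Nature* **580**, 502–505 (2020).
5. B. Legried, J. Terhorst, A class of identifiable phylogenetic birth–death models. *Proc. Natl. Acad. Sci. U.S.A.* **119**, e2119513119 (2022).
6. A. Bhaskar, Y. S. Song, Descartes' rule of signs and the identifiability of population demographic models from genomic variation data. *Ann. Stat.* **42**, 2469–2493 (2014).
7. B. Legried, J. Terhorst, Identifiability and inference of phylogenetic birth–death models. *J. Theor. Biol.* **568**, 111520 (2023). Preprint: https://doi.org/10.1101/2022.08.26.505438.
8. T. Dieselhorst, T. Stadler, Information on hidden birth events restores identifiability in phylodynamic inference. arXiv:2604.17926 (2026).
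9. T. Stadler, M. Steel, Swapping birth and death: Symmetries and transformations in phylodynamic models. *Syst. Biol.* **68**, 852–858 (2019).
10. H. Morlon, T. L. Parsons, J. B. Plotkin, Reconciling molecular phylogenies with the fossil record. *Proc. Natl. Acad. Sci. U.S.A.* **108**, 16327–16332 (2011).
11. A. Lambert, T. Stadler, Birth–death models and coalescent point processes: The shape and probability of reconstructed phylogenies. *Theor. Popul. Biol.* **90**, 113–128 (2013). Preprint: arXiv:1308.1289.
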